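# How Many Short Existential Cluster Constraints Must a Helpful User Give?

Claude

*Autonomous unpublished manuscript*

## Abstract

An existential cluster constraint states that some cluster has certain features and lacks certain others. We ask how many such constraints an ideal user needs when each may mention at most $w$ features. The ground truth has at most $k$ clusters and is uniquely determined by its constraints of this width. The inference algorithm is arbitrary, but it must keep a correct answer when more true constraints arrive. When the number of features is between $k$ and a polynomial in $k$, and $\sqrt k\ll w\ll k/\log k$, the worst-case number of constraints is
$$2^{(1+o(1))k/w}.$$
For the same numbers of features, polynomially many constraints suffice if $w=O(1)$ or $w=\Omega(k/\log k)$, and superpolynomially many are needed in between. The upper bounds are information-theoretic. Exact optimization of the correlation clustering objective can do much worse: with two clusters, one wrong edge weight that a single cannot-link constraint repairs can require exponentially many bounded-width existential constraints.

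## 1. Introduction

People who correct a deployed clustering system have limited patience, so the language in which they give corrections matters. The usual language consists of must-link and cannot-link constraints on pairs of points (Wagstaff & Cardie, 2000). Angell et al. (2022) proposed *existential cluster constraints*, or ∃-constraints, which describe a desired cluster through its features. They constructed instances with $k$ clusters on which this feedback saves $\Omega(k^2)$ user inputs, and they measured substantial savings in author coreference.

These constraints are attractive largely because they are short. In the experiments of Angell et al. (Table 2), a constraint mentions fewer than three features on average. If length is unlimited, $k$ constraints convey everything the language can express, since the user can specify every feature of every cluster. But their datasets have thousands of features, and nobody will write such a constraint.

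In this paper, we study what a limit on length costs. We give the user and the algorithm every advantage. The user knows the ground truth and the algorithm, and picks the best possible constraints. The algorithm has unlimited computation. We consider only ground truths that short constraints can identify, so the difficulty is never one of expressiveness.

The cost is nevertheless large, and over a wide range of lengths we determine the leading constant in its exponent. Informally, the length of a constraint times the logarithm of the number of constraints must be about $k$. Pairwise feedback has no such obstacle, since $\binom n2$ pairs always determine a clustering of $n$ points.

### 1.1. Contributions

- **Lower Bound for Every Algorithm.** We construct instances on which a helpful user needs $2^{(1-o(1))k/w}$ constraints of width $w$, for $\sqrt k\ll w\ll k/\log k$ and at least $k$ features. The bound applies to every algorithm whose correct answers survive further true feedback. (Section 3.1)
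- **Lower Bound for Natural Users.** If the user reports a shortest violated constraint (with fixed tie-breaking) or a random one, the same bound holds with no condition on the algorithm. (Section 3.2)
- **Limit of the Correlation Clustering Objective.** We give a two-cluster instance on which the advantage over pairwise feedback is reversed, exponentially so when the width is a suitable constant fraction of the number of features. (Section 3.3)
- **Matching Algorithm.** We give an inference rule, not computationally efficient, that matches the exponent $k/w$ in the range above when there are polynomially many features. (Section 4)

## 2. Problem Setup

This section recalls the feedback model and defines the quantity we bound. Logarithms are in base two.

### 2.1. Features and Constraints

An *instance* has a finite vertex set $V$, real edge weights, and a set $\Phi$ of at most $d$ features. Vertex $u$ has features $\Phi(u)\subseteq\Phi$. A *clustering* is a partition of $V$. The *signature* of a cluster $C$ is $\Phi(C)=\bigcup_{u\in C}\Phi(u)$, which we also view as a binary vector. The correlation clustering objective of Angell et al., to be maximized, is the total weight of the edges inside clusters.

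An *∃-constraint* $\xi$ is a set of *literals* $(+,\phi)$ and $(-,\phi)$ with $\phi\in\Phi$. A cluster, or its signature, satisfies $\xi$ if it has all the positive features of $\xi$ and none of the negative ones. A clustering satisfies $\xi$ if at least one of its clusters does.

### 2.2. Width

The *width* of $\xi$ is $|\xi|$. The *profile* $P_w(\mathcal C)$ is the set of constraints of width at most $w$ that the clustering $\mathcal C$ satisfies. We call $\mathcal C$ *$w$-determined* if no other clustering of $V$, with any number of clusters, satisfies all of $P_w(\mathcal C)$.

### 2.3. Helpful Users

An *inference algorithm* $\mathcal A$ maps sets of constraints to clusterings. It may depend on the instance, $k$ and $w$. A set $\Xi\subseteq P_w(\mathcal C)$ *teaches* $\mathcal C$ to $\mathcal A$ if
$$\mathcal A(\Xi')=\mathcal C\quad\text{whenever}\quad \Xi\subseteq\Xi'\subseteq P_w(\mathcal C).$$
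This is the condition of Goldman & Mathias (1996). It stops the user and the algorithm from treating constraints as a private code.

Suppose $\mathcal A$ exactly optimizes some objective subject to the constraints, with fixed tie-breaking. Then the condition is equivalent to $\mathcal A(\Xi)=\mathcal C$. For such algorithms, the constraints collected in any successful interactive session form a teaching set.

Let $\tau(k,d,w)$ be the least number with the following property. For every instance with at most $d$ features, there is an algorithm to which every $w$-determined clustering with at most $k$ clusters can be taught with at most $\tau(k,d,w)$ constraints. Giving the whole profile shows that
$$\tau(k,d,w)\le(2d+1)^w. \tag{1}$$

## 3. Limits of Short Constraints

Our main result is the following.

**Theorem 3.1.** *Let $k\to\infty$ with $k\le d\le k^{O(1)}$ and $3\le w=o(k/\log k)$, and write $\tau=\tau(k,d,w)$.*

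1. *If $w/\sqrt k\to\infty$, then $\log\tau=(1+o(1))\,k/w$.*
2. *For all such $w$, $\log\tau=\Omega(\min\{k/w,\ w\log k\})$. This is tight up to a constant factor if $w\ge3\sqrt k$ or $w=O(\sqrt{k/\log k})$.*
3. *If $w$ is fixed and $d=k$, then $\tau=\Theta(k^w)$.*

*The lower bounds hold on instances with at most $k$ vertices, for every choice of edge weights.*

**Corollary 3.2.** *Let $k\le d\le k^{O(1)}$. Then $\tau=k^{O(1)}$ if $w=O(1)$ or $w=\Omega(k/\log k)$. If $w\to\infty$ and $w=o(k/\log k)$, then $\tau=k^{\omega(1)}$.*

Both statements are derived in Appendix A.5 from the results below. The function $\tau$ is not monotone in $w$, because a larger width also makes more ground truths $w$-determined.

### 3.1. A Hard Instance

We build many clusterings that agree on almost all short constraints. Each violates exactly one constraint that all the others satisfy.

Fix integers $w\ge3$, $1\le s\le w$ and $b\ge2$, and let $m=\binom b{\lfloor b/2\rfloor}$. For each $i\le s$, take a set $T_i$ of $b$ vertices called *tokens*. List its subsets of size $\lfloor b/2\rfloor$ as $Y_{i,1},\dots,Y_{i,m}$. The features are:

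- $Z=\{z_1,\dots,z_w\}$;
- for $i\le s$, the sets $F_i=\{f_{i,1},\dots,f_{i,m}\}$, $Q_i=\{q_t:t\in T_i\}$ and $L_i=\{l_{i,1},\dots,l_{i,m-1}\}$, and features $g_{i,0},\dots,g_{i,m-1}$;
- for $s<j\le w$, the set $F_j=\{f_j\}$ and a feature $g_j$.

Write $K_i=Z\cup F_i\cup Q_i\cup L_i$. The vertices are as follows, where $i\le s$.

| Vertex | Features |
|---|---|
| token $t\in T_i$ | $Z\cup\{q_t\}\cup\{f_{i,r}:t\in Y_{i,r}\}$ |
| mask $t^j$, for each token $t$ and $j\in[w]$ | $(\Phi(t)\cup F_j)\setminus\{z_j\}$ |
| key $u_{i,r}$, $1\le r\le m$ | $Z\cup F_i\cup\{q_t:t\in Y_{i,r}\}\cup(\{l_{i,r-1},l_{i,r}\}\cap L_i)$ |
| anchor $a_{i,0}$ | $\{g_{i,0}\}\cup(K_i\setminus Q_i)$ |
| anchor $a_{i,r}$, $1\le r<m$ | $\{g_{i,r}\}\cup(K_i\setminus\{l_{i,r}\})$ |
| filler $e_j$, $s<j\le w$ | $Z\cup\{f_j,g_j\}$ |

The instance has at most
$$s(bw+b+2m)+w\ \text{ vertices}\qquad\text{and}\qquad s(3m+b)+3w\ \text{ features}. \tag{2}$$

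For $\rho\in[m]^s$, let $Y_\rho=\bigcup_iY_{i,\rho_i}$. In the clustering $\mathcal C_\rho$, all masks, all fillers and the tokens in $Y_\rho$ are singletons. We call these tokens *free*. For each $i\le s$, the remaining clusters are:

- $\{a_{i,0},u_{i,\rho_i}\}\cup(T_i\setminus Y_{i,\rho_i})$;
- $\{a_{i,r},u_{i,r}\}$ for $1\le r<\rho_i$;
- $\{a_{i,r},u_{i,r+1}\}$ for $\rho_i\le r<m$.

Finally, define the width-$w$ constraint
$$\xi_\rho=\{(-,f_{i,\rho_i}):i\le s\}\cup\{(-,f_j):s<j\le w\}.$$

**Proposition 3.3.** *There is a set $U$ of constraints, containing every $\xi_\rho$, such that $P_w(\mathcal C_\rho)=U\setminus\{\xi_\rho\}$ for all $\rho$. Every $\mathcal C_\rho$ is $w$-determined.*

The proof is in Appendix A.1. The $w$ masks of a token hide from short constraints whether that token is free. The keys and anchors exclude all unintended clusterings. With $k$ clusters we can afford about $k/w$ tokens, and each hides about one bit.

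**Corollary 3.4.** *Let $N=m^s$. For any inference algorithm, if $\Xi_\rho$ teaches $\mathcal C_\rho$ for every $\rho$, then the average size of $\Xi_\rho$ is at least $(N-1)/2$.*

To see this, let $\rho\ne\pi$ and suppose that $\xi_\pi\notin\Xi_\rho$ and $\xi_\rho\notin\Xi_\pi$. Then $\Xi_\rho\cup\Xi_\pi$ lies in both profiles, so on this input the algorithm must return both clusterings, which is impossible. Each of the $\binom N2$ pairs therefore contributes a distinct term to $\sum_\rho|\Xi_\rho|$.

### 3.2. Users Who Follow a Priority Order

We can remove the condition on the algorithm by modeling the user instead. A *priority user* has an ordering of all constraints for each round. The orderings may be random, but they are drawn in advance and independently of the ground truth. When shown a clustering, the user reports the first true constraint of width at most $w$ that it violates. This covers reporting a shortest violated constraint, the most salient one, or a uniformly random one.

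**Proposition 3.5.** *Let the ground truth be uniform among the $N$ clusterings $\mathcal C_\rho$. Against any priority user, every interactive algorithm, even a randomized one, receives at least $(N-1)/2$ constraints in expectation before it displays the ground truth.*

The proof is in Appendix A.2.

### 3.3. The Correlation Clustering Objective

The preceding bounds need many clusters. For the objective used by Angell et al., two are enough.

**Proposition 3.6.** *For all $2\le w\le m$, there is an instance with $m+w+1$ vertices, $2m+w+2$ features and a $w$-determined ground truth of two clusters, such that:*

1. *Every edge weight but one is $+1$ inside the true clusters and $-1$ between them.*
2. *One cannot-link constraint makes the ground truth the unique optimum.*
3. *Any set of true ∃-constraints of width at most $w$ that makes the ground truth an optimum has at least $\frac1w\binom m{w-1}$ members.*

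The proof is in Appendix A.3. For $w=\lfloor m/2\rfloor$, the bound is exponential in the number of features. For $w\ge5$, the algorithm of the next section needs only $O(d)$ constraints on the same instance.

## 4. Algorithm

We now show that no instance is substantially harder than that of Section 3.1 once $w\gg\sqrt k$. Throughout this section, let
$$v=w-\lceil\log 2k\rceil,\qquad x=\frac{2k}{v+\sqrt{v^2-4k}},$$
and assume $v\ge2\sqrt k$. Then $x\le2k/v$, and $x=(1+o(1))k/w$ when $w/\sqrt k\to\infty$.

### 4.1. Families That Almost Agree

The main step shows that a large family of candidates always has a short constraint that eliminates a noticeable fraction of it.

**Proposition 4.1.** *Let $\mathcal G$ be a family of clusterings, each with at most $k$ clusters, whose width-$w$ profiles are pairwise distinct. If $|\mathcal G|>2^{x+1}$, then some constraint of width at most $w$ is satisfied by at least one member of $\mathcal G$ and violated by at least $|\mathcal G|/(2k)$ members.*

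The proof is in Appendix A.4. If no such constraint exists, then all but $x$ of the signatures occurring in the family occur in nearly every member.

### 4.2. Ranking the Candidates

**Algorithm 1.** Let $\mathcal F$ be the family of $w$-determined clusterings with at most $k$ clusters. While $\mathcal F$ is nonempty:

1. Set $\mathcal G\leftarrow\mathcal F$ and $\Xi\leftarrow\emptyset$.
2. While $|\mathcal G|>1$, consider the constraints of width at most $w$ that some member of $\mathcal G$ satisfies. Add to $\Xi$ one that the most members violate, and delete those members from $\mathcal G$.
3. Give the surviving clustering $\mathcal C$ the lowest unused rank, set $\Xi_{\mathcal C}\leftarrow\Xi$, and remove $\mathcal C$ from $\mathcal F$.

At inference time, return the highest-ranked clustering that satisfies the given constraints, or any clustering if there is none.

**Proposition 4.2.** *Each $\Xi_{\mathcal C}$ teaches $\mathcal C$ to Algorithm 1 and has at most $2k^2d+2^{x+1}$ members. Hence $\tau(k,d,w)\le2k^2d+2^{x+1}$.*

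This is also proved in Appendix A.4. The same bound holds interactively. A user who has given only constraints from $\Xi_{\mathcal C}$ can always refute a wrong output with another one.

## 5. Related Work

The closest work is that of Angell et al. (2022). Their Proposition 3.1 exhibits an instance that favors ∃-constraints over pairs, and their Proposition 3.2 shows that satisfying the constraints is NP-hard. We know of no earlier bounds on the number of ∃-constraints as a function of width. Other forms of feedback with provable guarantees include split and merge requests (Balcan & Blum, 2008) and discriminative features (Dasgupta et al., 2018).

Our framework comes from machine teaching. The pair counting in Corollary 3.4 is the standard argument for non-clashing teaching (Kirkpatrick et al., 2019). The peeling in Algorithm 1 is that of recursive and preference-based teaching (Zilles et al., 2011; Gao et al., 2017). The pattern in Proposition 3.3 is a one-sided hollow star in the sense of Bousquet et al. (2020). The new parts are its realization by clusterings and the matching bound of Proposition 4.1.

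When counterexamples of either sign are allowed, random or order-based choices let a learner identify one of $N$ hypotheses in $O(\log N)$ expected rounds (Angluin & Dohrn, 2017; Braverman et al., 2026). Proposition 3.5 shows that this fails for ∃-constraints, which can assert existence but never deny it.

A vector whose short patterns all occur in a set $H$ is called a *limit* of $H$ in circuit complexity (Håstad et al., 1995). Tate & Grochow (2025) study the computational problem of recovering a set of strings from such patterns. Our upper bound uses two classical devices: separating $\ell$ vectors with $\ell-1$ coordinates (Bondy, 1972), and isolating one vector by repeated halving (see Kushilevitz et al., 1996).

## 6. Conclusion

We determined how the number of ∃-constraints that an ideal user needs depends on their width. With between $k$ and polynomially many features, and $\sqrt k\ll w\ll k/\log k$, it is $2^{(1+o(1))k/w}$. These are worst-case results on constructed instances. They do not conflict with the savings observed on real data, but they show that a general guarantee needs further assumptions on the features.

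Two questions remain. For $\sqrt{k/\log k}\ll w<3\sqrt k$, our bounds on $\log\tau$ differ by a factor of up to $O(\log k)$. We also do not know which natural instances admit an efficient counterpart of Algorithm 1.

## A. Proofs of Theoretical Statements

### A.1. Proof of Proposition 3.3

Every vertex other than a token has all the features of some $F_j$. A token has a feature negated by $\xi_\pi$ exactly when it lies in $Y_\pi$. Hence:

> $(\ast)$ A cluster satisfies $\xi_\pi$ if and only if it consists of tokens outside $Y_\pi$.

It follows that $\mathcal C_\rho$ satisfies $\xi_\pi$ if and only if $Y_\rho\not\subseteq Y_\pi$. These sets have equal size, so this happens if and only if $\rho\ne\pi$.

**The profiles.** Let $U=\bigcup_\rho P_w(\mathcal C_\rho)$. It contains every $\xi_\rho$ because $m\ge2$. We must show that any $\xi\in U$ not of the form $\xi_\pi$ is satisfied by all of our clusterings.

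In each $\mathcal C_\rho$, the cluster of $a_{i,r}$ has signature $K_i\cup\{g_{i,r}\}$, and masks and fillers are singletons. These signatures do not depend on $\rho$. So we may assume that $\xi$ is satisfied by a free token $t$ and by none of the masks $t^1,\dots,t^w$.

The vertices $t$ and $t^j$ differ only on $F_j\cup\{z_j\}$. For every $j\in[w]$, therefore, $\xi$ contains either $(+,z_j)$ or $(-,f)$ for some $f\in F_j$. Since $|\xi|\le w$, it consists of exactly one such literal for each $j$.

As $\xi$ is not of the form $\xi_\pi$, some index $j$ contributes $(+,z_j)$. Every $\mathcal C_\pi$ has a singleton cluster with all of $Z$ and no feature of $F_{j'}$ for any $j'\ne j$. This is a free token of $T_j$ if $j\le s$, and $e_j$ otherwise. That cluster satisfies $\xi$.

**Uniqueness.** Let $\mathcal D$ be any clustering that satisfies $P_w(\mathcal C_\rho)$. We show that $\mathcal D=\mathcal C_\rho$.

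*Masks.* The constraint $\{(+,q_t),(-,z_j)\}$ lies in the profile. The only vertices without $z_j$ are masks with superscript $j$, and among them only $t^j$ has $q_t$. So the only cluster that can satisfy this constraint is the cluster of $t^j$, and it consists of masks with superscript $j$. For every token $t'\ne t$, the profile also contains $\{(+,q_t),(-,z_j),(-,q_{t'})\}$, which excludes $t'^{\,j}$ from that cluster. Hence $t^j$ is a singleton.

*Anchors and fillers.* Each of these vertices has a feature $g$ that no other vertex has. The constraints of the form $\{(+,g),(\pm,\phi)\}$ in the profile force its cluster to have the same signature as in $\mathcal C_\rho$. In particular, no two of these vertices share a cluster.

*Keys.* For $1\le r<m$, the cluster of $a_{i,r}$ needs $l_{i,r}$, so it contains $u_{i,r}$ or $u_{i,r+1}$. These $m-1$ clusters are disjoint. Thus at most one of $u_{i,1},\dots,u_{i,m}$ lies with $a_{i,0}$.

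Call $\pi\in[m]^s$ *admissible* if, for every $i$, no key $u_{i,r}$ with $r\ne\pi_i$ lies with $a_{i,0}$. We have just shown that an admissible $\pi$ exists. Take any such $\pi$ and any token $t\in T_i\setminus Y_{i,\pi_i}$. The cluster of $a_{i,0}$ needs $q_t$ and cannot get it from a mask, an anchor or a key. So it contains $t$. By $(\ast)$, $\mathcal D$ violates $\xi_\pi$, and therefore $\pi=\rho$.

Thus $\rho$ is the only admissible vector. Since $m\ge2$, the key $u_{i,\rho_i}$ lies with $a_{i,0}$ for every $i$, as do all tokens of $T_i\setminus Y_{i,\rho_i}$. Taking $r=\rho_i-1,\rho_i-2,\dots$ in turn now forces $u_{i,r}$ to lie with $a_{i,r}$. Taking $r=\rho_i,\rho_i+1,\dots$ forces $u_{i,r+1}$ to lie with $a_{i,r}$.

*Free tokens.* Let $t\in Y_{i,\rho_i}$. Exchange $t$ for an element of $T_i\setminus Y_{i,\rho_i}$ to obtain $\pi\ne\rho$ with $Y_\rho\setminus Y_\pi=\{t\}$. Some cluster of $\mathcal D$ satisfies $\xi_\pi$. By $(\ast)$, it consists of tokens outside $Y_\pi$. All tokens outside $Y_\rho$ lie with anchors, so this cluster is $\{t\}$.

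Every vertex is now placed as in $\mathcal C_\rho$. ∎

### A.2. Proof of Proposition 3.5

No clustering satisfies all of $U$. By Proposition 3.3, such a clustering would equal $\mathcal C_\rho$, which violates $\xi_\rho$.

Fix the randomness of both parties. Consider a reference run in which the user always reports the first constraint of $U$ violated by the displayed clustering. Let $t_\rho\in\{1,2,\dots\}\cup\{\infty\}$ be the first round in which this report is $\xi_\rho$.

When the ground truth is $\mathcal C_\rho$, the true constraints are $U\setminus\{\xi_\rho\}$. The actual run therefore agrees with the reference run before round $t_\rho$. The algorithm does not display $\mathcal C_\rho$ in those rounds, since doing so would make $\xi_\rho$ the reference report. So it receives at least $t_\rho-1$ constraints.

The finite values $t_\rho$ are distinct. Hence the average of $t_\rho-1$ is at least $(N-1)/2$. Averaging over the randomness completes the proof. ∎

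### A.3. Proof of Proposition 3.6

The notation in this proof is independent of Section 3.1. Use features $\alpha,\beta,p$ and the sets $H=\{h_1,\dots,h_{w-1}\}$, $Q=\{q_1,\dots,q_m\}$ and $F=\{f_1,\dots,f_m\}$. The true clusters are $A=\{a_0,\dots,a_{w-1}\}$ and $B=\{b_0,\dots,b_m\}$. For $i,j\ge1$, set
$$\begin{aligned}
\Phi(a_0)&=\{p\}\cup Q, & \Phi(a_i)&=\{\alpha,h_i\}\cup Q,\\
\Phi(b_0)&=\{\beta,p\}\cup H\cup F,\qquad & \Phi(b_j)&=\{p,q_j,f_j\}\cup H.
\end{aligned}$$
Let $n=m+w+1$. Give the edge $a_0b_0$ weight $n^2$, and give the others the weights in item 1. Among clusterings that separate $a_0$ from $b_0$, only the ground truth contains every $+1$ edge and no $-1$ edge. This proves item 2.

**The ground truth is $w$-determined.** Let $\mathcal D$ satisfy its profile. At most $w-1$ clusters of $\mathcal D$ have $\alpha$. Suppose none of them has signature $\Phi(A)$. For each, choose a literal that holds for $A$ and fails for that cluster, and add $(+,\alpha)$. This gives a true constraint of width at most $w$ that $\mathcal D$ violates, a contradiction.

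So some cluster has signature $\Phi(A)$. It avoids $B$, because every vertex of $B$ has a feature in $F$. It contains all of $A$, because it needs $p$ and every $h_i$. The true constraints $\{(+,\beta),(+,q_j)\}$ then put every $b_j$ with $b_0$.

**The lower bound.** For $J=\{j_1<\dots<j_{w-1}\}\subseteq[m]$, let $\mathcal D_J$ consist of the pairs $\{a_i,b_{j_i}\}$ and one cluster containing all remaining vertices. The $i$th pair has signature $\Phi(A)\cup\{f_{j_i}\}$, and the last cluster has signature $\Phi(B)$. A true constraint that $\mathcal D_J$ violates must therefore contain $(-,f_j)$ for every $j\in J$. So a true constraint of width at most $w$ excludes at most $w$ of the clusterings $\mathcal D_J$.

Each $\mathcal D_J$ joins $a_0$ and $b_0$, so its objective value is at least $n^2-\binom n2>\binom n2$. This exceeds the value of the ground truth. All $\binom m{w-1}$ of these clusterings must be excluded, which proves item 3. ∎

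### A.4. Proofs of Propositions 4.1 and 4.2

We first bound the number of limits of a small set.

**Lemma A.1.** *Let $H$ and $L$ be disjoint sets of signatures with $|H|\le k$. Suppose every constraint of width at most $v$ that is satisfied by a member of $L$ is also satisfied by a member of $H$. Then $|L|\le x$.*

*Proof.* Let $\ell=\lfloor x\rfloor+1$, and suppose $L$ has $\ell$ distinct members. Note that $x\le v/2$ and $x(v-x)=k$. Choose a set $D$ of at most $\ell-1$ features on which these members are pairwise distinct. Such a set can be built greedily, since each added feature can split a class of members that agree so far.

For each chosen $y$, let $H_y$ be the set of members of $H$ that agree with $y$ on $D$. Form a constraint from the literals of $y$ on $D$, together with one literal of $y$ violated by each member of $H_y$. It is satisfied by $y$ and by no member of $H$, so its width exceeds $v$. Hence $|H_y|\ge v-\ell+2$.

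The sets $H_y$ are disjoint, so
$$k\ge\ell(v-\ell+2)>x(v-x+1)>k,$$
a contradiction. ∎

**Proof of Proposition 4.1.** Let $\mathcal G$ be nonempty. Suppose every constraint of width at most $w$ that holds in some member holds in more than a $1-\frac1{2k}$ fraction of the members. We show that $|\mathcal G|\le2^{x+1}$.

Let $R$ be the set of signatures occurring in $\mathcal G$. For $y\in R$, let $\mu(y)$ be the fraction of members in which $y$ occurs, and extend $\mu$ additively to subsets. Then $\mu(R)\le k$. Let $R_\xi$ be the set of signatures in $R$ that satisfy $\xi$. Our assumption and a union bound give
$$|\xi|\le w\ \text{ and }\ R_\xi\ne\emptyset\quad\Longrightarrow\quad\mu(R_\xi)>1-\tfrac1{2k}\ge\tfrac12. \tag{3}$$
Set $H=\{y\in R:\mu(y)>1-\frac1{2k}\}$ and $L=R\setminus H$. Since $(k+1)(1-\frac1{2k})\ge k$, we have $|H|\le k$.

Take any $\xi$ with $|\xi|\le v$ and $R_\xi\ne\emptyset$. While $R_\xi$ has at least two elements, pick a feature that is not constant on it. Add to $\xi$ the literal on that feature that selects the side of smaller mass. The set $R_\xi$ stays nonempty, and its mass at least halves.

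After $\lceil\log2k\rceil$ steps, the width would be at most $w$ and the mass at most $1/2$, contradicting (3). So the process stops earlier, at a single signature. By (3), this signature belongs to $H$, and it satisfies the original constraint. Lemma A.1 now gives $|L|\le x$.

By a union bound, at least half of the members of $\mathcal G$ contain every signature in $H$. These members have distinct profiles, so they contain distinct subsets of $L$. Hence $|\mathcal G|/2\le2^x$. ∎

**Proof of Proposition 4.2.** Distinct $w$-determined clusterings have distinct profiles, and hence distinct sets of signatures. Thus $|\mathcal F|\le2^{kd}$. Distinctness also ensures that each iteration of step 2 deletes at least one member, and by construction it keeps at least one.

While $|\mathcal G|>2^{x+1}$, Proposition 4.1 shows that an iteration multiplies $|\mathcal G|$ by at most $1-\frac1{2k}$. This happens at most $2k\ln|\mathcal F|\le2k^2d$ times. At most $2^{x+1}$ further iterations follow.

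The survivor $\mathcal C$ satisfies $\Xi_{\mathcal C}$. Every higher-ranked clustering was still in $\mathcal F$ when $\mathcal C$ was chosen, so it violates some member of $\Xi_{\mathcal C}$. The algorithm therefore returns $\mathcal C$ on every input between $\Xi_{\mathcal C}$ and $P_w(\mathcal C)$. ∎

### A.5. Proofs of Theorem 3.1 and Corollary 3.2

**Lower bounds.** Fix $\eta\in(0,1)$. In Section 3.1, take
$$b=\left\lfloor\tfrac13\log k\right\rfloor,\qquad s=\min\left\{w,\left\lfloor\frac{(1-\eta)k}{wb}\right\rfloor\right\}.$$
Then $2^b/(b+1)\le m\le k^{1/3}$, so $\log m=(1-o(1))b$. Also $s\le\sqrt k$, because $s^2\le w\cdot k/(wb)$.

By (2), the instance has at most $(1-\eta)k+o(k)$ vertices and $o(k)$ features. For large $k$, it therefore has at most $k$ vertices and at most $d$ features, and each $\mathcal C_\rho$ has at most $k$ clusters.

Since $wb=o(k)$, the quantity inside the floor defining $s$ tends to infinity. Corollary 3.4 gives
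$$\log\tau\ge s\log m-O(1)\ge(1-o(1))\min\left\{\tfrac13w\log k,\ (1-\eta)\frac kw\right\}.$$
This is the lower bound in item 2. If $w/\sqrt k\to\infty$, the second term is the smaller one, and letting $\eta\to0$ gives the lower bound in item 1.

For item 3, take $s=w$ and the largest $b$ for which both quantities in (2) are at most $k$. Increasing $b$ by one at most doubles $m$, so $m=\Omega(k)$ and $\tau\ge(m^w-1)/2=\Omega(k^w)$. None of these arguments involves the edge weights.

**Upper bounds.** Inequality (1) gives item 3. It also gives $\log\tau=O(w\log k)$, which proves item 2 when $w=O(\sqrt{k/\log k})$.

If $w\ge3\sqrt k$, then $v\ge2\sqrt k$ for large $k$, and Proposition 4.2 gives
$$\log\tau\le x+O(\log k). \tag{4}$$
Here $x=O(k/w)$, with $x=(1+o(1))k/w$ when $w/\sqrt k\to\infty$. Since $\log k=o(k/w)$, items 1 and 2 follow.

**The corollary.** For $w=O(1)$, use (1). For $w=\Omega(k/\log k)$, use (4) with $x=O(\log k)$. If $w\to\infty$ and $w=o(k/\log k)$, the lower bound in item 2 is $\omega(\log k)$. ∎
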